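# A DIRECT-SUM THEOREM FOR COMBINATORIAL BANDITS WITH POST-SERVING CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the minimax regret of contextual combinatorial bandits in which each of $m$ arms has its own unknown model of post-serving contexts and rewards. The models range over arbitrary classes, and an adaptive adversary chooses the contexts and the monotone Lipschitz reward functions. For every horizon $T$ and every matroid of feasible actions, the regret is within universal constants of $\max\sum_i V_i(n_i,T)$. The maximum is over the pull counts of $T$ feasible actions, and $V_i$ is the value of a fully supervised forecasting game for arm $i$ alone. We deduce that optimism is minimax optimal on large catalogues. If the arms share a class and $K$ are served per round, an upper-confidence-bound algorithm is optimal for *every* class: up to a constant when $m/K\le T\le(m/K)^{2-c}$, and up to a logarithm until $T=(m/K)^2$. Past this threshold, the worst-case price of optimism is $\widetilde\Theta(K\sqrt T/m)$. Finally, an unknown shared reward parameter costs the usual linear-bandit term and a factor $\sqrt{d_z}$, where $d_z$ is the post-serving dimension. This factor is unavoidable.

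## 1 INTRODUCTION

In a contextual combinatorial bandit, a learner repeatedly serves a set of arms and receives feedback from each of them. Wang et al. (2023) observed that useful features, such as watch time, often arrive only after an arm is served. Anonymous (2026) brought these *post-serving contexts* to the combinatorial setting. Each arm there has its own unknown mapping from pre-serving to post-serving contexts. If the mappings admit confidence radii shrinking at a rate $\alpha$, optimism learns them at a regret cost of $\widetilde{\mathcal O}(m^\alpha(KT)^{1-\alpha}d_x^\alpha)$. One hard family matches this cost when $\alpha=1/2$.

That analysis starts from confidence radii, so it does not tell us the cost of a given mapping class, or whether radii are needed at all. Optimism can fail badly for general classes, and regression-based algorithms do without it (Foster & Rakhlin, 2020; Qin & Zhang, 2026). With one model per arm, however, their bounds scale as $m\sqrt T$. This is vacuous for $T\le(m/K)^2$, which covers the first $10^{10}$ rounds when ten items are served out of a million. We therefore ask: *What does it cost to learn arm-specific post-serving models from an arbitrary class, and when is optimism the right way to learn them?*

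**Table 1:** Context-learning regret for a common class and $K\le m\le KT$, with $n=\lceil KT/m\rceil$.

| Algorithm | Classes | Regret | Matching lower bound |
|---|---|---|---|
| C²UCB-PC (Anonymous, 2026) | confidence radii of rate $\alpha$ | $\widetilde{\mathcal O}(m^\alpha(KT)^{1-\alpha}d_x^\alpha)$ | one family, $\alpha=1/2$ |
| SquareCB.Comb (Qin & Zhang, 2026), one regressor per arm | finite class $\Phi$, additive reward | $\widetilde{\mathcal O}(m\sqrt{T\log\lvert\Phi\rvert})$ | not class by class |
| STAKE-PC (Section 3) | arbitrary | $\mathcal O(mV(n,T))$ | every class |
| MedUCB-PC (Section 4) | arbitrary, $T\le(m/K)^{2-c}$ | $\mathcal O(mV(n,T)/c)$ | every class |

Table 1 summarizes our answer. First, we prove a direct-sum theorem: the bandit problem is exactly as hard, up to universal constants, as a collection of one-arm supervised problems. The upper bound uses a random walk that balances each arm's forecast against its chance of being served. The lower bound uses prices at which a learner pays for an arm's uncertainty whether it serves the arm or ignores it.

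Second, we show that no algorithm substantially beats optimism, on any class, before $T=(m/K)^2$, and that this threshold is sharp. This yields a converse to the bound of Anonymous (2026): a class has regret $\widetilde{\mathcal O}(m^\alpha(KT)^{1-\alpha})$ only if it admits confidence bounds of cumulative rate $\alpha$.

Third, we treat an unknown linear reward parameter shared by all arms and find its worst-case multiplicative cost.

## 2 COMBINATORIAL BANDITS WITH GENERAL POST-SERVING MODELS

This section defines the bandit problem and then the supervised game that governs it.

**Notation.** We write $a_+=\max\{a,0\}$ and $[m]=\{1,\dots,m\}$. The symbol $\asymp$ denotes equality up to universal constants. A tilde hides logarithmic factors.

### 2.1 Problem Formulation

**Arm models.** A model $M$ assigns to each pre-serving context $x\in\mathcal X$ a law $M(x)$ for the feedback $y=(z,r)$, which consists of a post-serving context and a reward. The mean reward is $\mu_M(x)\in[-B,B]$. Arm $i$ follows an unknown model $M_i$ from a known class $\mathcal M_i$.

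The classes are unrestricted. Taking $r=\theta^\top x+\beta^\top z+\eta$ with known $(\theta,\beta)$ gives the context-learning problem of Anonymous (2026). Unknown arm-specific parameters, nonlinear dependence on $z$, and knowledge of the noise can all be built into $\mathcal M_i$. An unknown *shared* parameter couples the arms and is treated in Section 5.

**Protocol.** A family $\mathcal S$ of feasible subsets of $[m]$ is fixed. In round $t$, an adversary who knows the models and the past play announces contexts $x_{t,1},\dots,x_{t,m}$ and a reward function $F_t$. The learner selects $S_t\in\mathcal S$ and observes $y_{t,i}\sim M_i(x_{t,i})$ for $i\in S_t$. Feedback within a round may be arbitrarily dependent across arms.

**Reward function.** For each $S$, the map $\mu\mapsto F_t(S;\mu)$ is nondecreasing on $\mathbb R^m$, and $|F_t(S;\mu)-F_t(S;\mu')|\le\sum_{i\in S}|\mu_i-\mu_i'|$. An oracle returns $\mathrm{Oracle}_t(b)\in\arg\max_{S\in\mathcal S}F_t(S;b)$. Comparing with the coordinatewise maximum of $\mu$ and $\mu'$ gives $F_t(S;\mu)-F_t(S;\mu')\le\sum_{i\in S}(\mu_i-\mu_i')_+$. Hence, for $S=\mathrm{Oracle}_t(b)$ and any $S^\star\in\mathcal S$,

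$$F_t(S^\star;\mu)-F_t(S;\mu)\le\sum_{i\in S^\star}(\mu_i-b_i)_++\sum_{i\in S}(b_i-\mu_i)_+.\tag{1}$$

**Learning objective.** With $\mu_{t,i}=\mu_{M_i}(x_{t,i})$, the regret is

$$R_T=\sum_{t\le T}\Big(\max_{S\in\mathcal S}F_t(S;\mu_t)-F_t(S_t;\mu_t)\Big).$$

The minimax regret $\mathfrak R_T$ is the infimum over learners of the supremum of $\mathbb E R_T$ over models and adversaries.

### 2.2 Learnability as a Forecasting Game

Fix one class $\mathcal M$. Nature picks $M\in\mathcal M$, and the following is repeated for $j=1,\dots,n$.

1. Nature announces a context $x_j$ and a *stake* $\tau_j\ge0$, subject to $\sum_j\tau_j\le T$.
2. The forecaster outputs a number $b_j$.
3. The forecaster observes $y_j\sim M(x_j)$, whatever it predicted.

Nature may randomize and adapt to past feedback. The loss and the value of the game are

$$\ell_\tau(b,\mu)=|b-\mu|+\tau(\mu-b)_+,\qquad V(n,T)=\inf_{\text{forecaster}}\ \sup_{\text{nature}}\ \mathbb E\sum_{j\le n}\ell_{\tau_j}\big(b_j,\mu_M(x_j)\big).$$

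This is the quantile loss of Koenker & Bassett (1978), applied to the unknown mean. The game has no actions and no exploration. Informally, $\tau_j$ counts the bandit rounds for which the arm waits per observation. An underestimate may hurt in all of those rounds, whereas an overestimate hurts only when the arm is served.

Let $V_i$ be the value for $\mathcal M_i$, with $V_i(0,T)=0$. Our complexity measure is

$$\mathcal V_T=\max_{S_1,\dots,S_T\in\mathcal S}\ \sum_{i=1}^mV_i(n_i,T),\qquad n_i=|\{t:i\in S_t\}|.\tag{2}$$

## 3 STAKE-PC ALGORITHM AND ITS REGRET ANALYSIS

We give the algorithm and its regret bound, isolate the lemma behind the bound, and state the matching lower bound.

### 3.1 STAKE-PC Algorithm

Each arm runs its own forecaster and submits the forecast as a bid. An arm served with probability $q$ should forecast at a stake near $1/q$. The difficulty is that $q$ depends on all the bids, and a bid need not be continuous or monotone in the stake. Algorithm 1 resolves this circularity with a random walk on the stakes. Let $H$ be the largest power of two with $H\le T$, and let $\overline\mu_i(x)=\sup_{M\in\mathcal M_i}\mu_M(x)$.

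**Algorithm 1: STAKE-PC, round $t$**

1. For $\tau\in\{\frac12,1,2,\dots,H\}$, let $b_i(\tau)$ be the forecast that arm $i$ would make on $(x_{t,i},\tau)$. Set $b_i(2H)=\overline\mu_i(x_{t,i})$.
2. Set $s_i=2H$ for all $i$, and repeat the following $2T$ times.
   - Compute $S=\mathrm{Oracle}_t(b_1(s_1),\dots,b_m(s_m))$ and record $(s,S)$.
   - For $i\in S$ with $s_i>1$, halve $s_i$.
   - For $i\notin S$ with $s_i\le H$, double $s_i$ with probability $1/s_i$.
3. Draw one recorded pair $(s,S_t)$ uniformly. For $i\in S_t$, draw $\tau_{t,i}$ uniformly from $\{s_i,s_i/2\}$.
4. Play $S_t$. For each $i\in S_t$ with $\tau_{t,i}\le H$, pass $(x_{t,i},\tau_{t,i},y_{t,i})$ to the forecaster of arm $i$.

**Restarts.** Assign the $j$-th pull of arm $i$ to phase $\lfloor\log_2(V_i(j,T)/V_i(1,T))\rfloor$, and let $j_l\le T$ be the last index in phase $l$. In this phase the arm uses an optimal forecaster for the game with parameters $(j_l,2T)$. It starts a fresh copy at the beginning of the phase, and again whenever the current copy has received total stake at least $T$. If $V_i(1,T)=0$, the arm's means are known and it bids them.

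### 3.2 Regret Upper Bound

**Theorem 1 (Regret of STAKE-PC).** *Let $N_i$ be the number of pulls of arm $i$. For all classes $\mathcal M_1,\dots,\mathcal M_m$, every family $\mathcal S$, and every $T$,*

$$\mathbb E R_T\le96\,\mathbb E\sum_{i=1}^mV_i(N_i,T)\le96\,\mathcal V_T.$$

**Discussion.** The first two rates in Table 1 correspond to two ways of playing the game. An estimate plus the radius assumed by Anonymous (2026) gives $V(n,T)=\widetilde{\mathcal O}(n^{1-\alpha}d_x^\alpha)$. Alternatively, suppose a regression method has expected cumulative squared error at most $E$, and add $\xi\tau_j$ to its prediction. Since $\tau(e-\xi\tau)_+\le e^2/(4\xi)$, the loss is at most $\sqrt{nE}+\xi T+E/(4\xi)$. Optimizing $\xi$ gives $V(n,T)\le2\sqrt{TE}$ for $n\le T$. The proof of Theorem 1 is in Appendix C.

### 3.3 Regret Analysis and the Stake-Balancing Lemma

Inequality (1) involves errors on arms that were not served, and their forecasters never see those contexts. The following lemma transfers all such errors to the served arms while keeping the stakes small.

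**Lemma 1 (Stake balancing).** *Fix arbitrary bids and any $\mu\in\mathbb R^m$ with $\mu_i\le b_i(2H)$ for all $i$. Over the randomness of Steps 2 and 3,*

$$\mathbb E\Big[\max_{S\in\mathcal S}F_t(S;\mu)-F_t(S_t;\mu)\Big]\le2\,\mathbb E\sum_{i\in S_t}\ell_{\tau_{t,i}}\big(b_i(\tau_{t,i}),\mu_i\big),\tag{3}$$

$$\mathbb E\big[\mathbf 1\{i\in S_t\}\,\tau_{t,i}\big]\le3\quad\text{for every }i.\tag{4}$$

The reason is that the walk crosses each level as often upward as downward, up to one crossing. Downward crossings happen when the arm is selected, and upward crossings happen when it is not.

### 3.4 Minimax Lower Bound

A family $\mathcal S$ is a *$k$-system* if it is closed under subsets and, within any set of arms, the maximal feasible subsets differ in size by at most a factor $k$. The independent sets of a matroid form a 1-system. Examples are all sets of at most $K$ arms, and all sets with at most one arm per group. Matchings form a 2-system.

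**Theorem 2 (Minimax lower bound).** *For all classes $\mathcal M_1,\dots,\mathcal M_m$, every $k$-system $\mathcal S$, and every $T$,*

$$\mathfrak R_T\ge2^{-12}\,\mathcal V_T/k.$$

*The bound holds with independent feedback across arms and additive rewards $F_t(S;\mu)=\sum_{i\in S}(\mu_i-p_{t,i})$, where the prices $p_{t,i}$ are known to the learner.*

A price amounts to one extra pre-serving feature with coefficient $-1$. The proof is in Appendix D.

**Discussion.** Theorems 1 and 2 give $\mathfrak R_T\asymp\mathcal V_T$ for matroids and matchings, with no logarithmic factor and no dependence on the size of the classes.

From now on, all arms have the same class, $\mathcal S=\{S:|S|\le K\}$, and $K\le m\le KT$. We write $\mathfrak R(m,K,T)$ for the minimax regret and set $n=\lceil KT/m\rceil$. Subadditivity gives $\frac12mV(n,T)\le\mathcal V_T\le2mV(n,T)$ (Appendix B), so

$$2^{-13}\,mV(n,T)\le\mathfrak R(m,K,T)\le192\,mV(n,T).\tag{5}$$

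In particular, $\mathfrak R(m,K,T)\asymp K\,\mathfrak R(m/K,1,T)$ whenever $K$ divides $m$. For every class, a slate problem costs as much as $K$ single-play problems, and nonlinear rewards and dependent feedback cost only a constant. Equation (5) also applies after $z$ is deleted from the feedback. Thus post-serving contexts reduce the regret by the same factor, up to constants, as they reduce $V$.

## 4 THE OPTIMALITY OF OPTIMISM WITH MEDUCB-PC

STAKE-PC makes $2T$ oracle calls per round. We now ask what is lost by making a single call on upper confidence bounds, as C²UCB-PC does.

A *confidence rule* maps the first $j-1$ samples of an arm to a function $U_j:\mathcal X\to\mathbb R$, possibly at random. It *fails* if $U_j(x)<\mu_M(x)$ for some $j$ and some $x$. Its *excess* is $\sum_j(U_j(x_j)-\mu_M(x_j))_+$.

**Key idea.** With about $\sqrt T$ samples or fewer, nature can afford a large stake on every sample. A good forecaster is then nearly a confidence rule, and a median of several copies makes failure rare.

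Let $n_0^2\le4T$ and $v=V(n_0,T)$. Let $A(D,x)$ be the prediction at $x$ of an optimal forecaster for this game after the sample list $D$, when all stakes equal $T/n_0$. Keep $J$ lists, where $J$ is the least odd integer with $(8T/n_0^2)^{J/2}\ge2T^2$. Append each new sample to a uniformly random list, and empty a list when it reaches length $n_0$. Define

$$U(x)=\operatorname{median}\{A(D_1,x),\dots,A(D_J,x)\}+32v/n_0.\tag{6}$$

**Lemma 2 (Forecasts yield confidence bounds).** *On any adaptive stream of random length $N\le T$, rule (6) fails with probability at most $1/(2T)$. Its expected excess is at most $34v\,\mathbb E[N]/n_0+2Jv$.*

MedUCB-PC runs this rule on each arm with $n_0=\min\{n,\lceil\sqrt T\rceil\}$ and plays the oracle's answer on the resulting bounds. More generally, call an algorithm *optimistic* if it plays $\mathrm{Oracle}_t(U_t)$ for scores that satisfy $\mathbb P(U_{t,i}\ge\mu_{t,i})\ge1/2$ for all $t$, $i$, and all instances.

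**Theorem 3 (Price of optimism).** *Let $\kappa=m/K$. There is a universal constant $C$ such that, for every class, MedUCB-PC satisfies*

$$\mathbb E R_T\le C\left(1+\frac{\sqrt T}{\kappa}+\frac{\log(2T)}{\log(2+\kappa^2/T)}\right)\mathfrak R(m,K,T).$$

*Conversely, there is a class on which every optimistic algorithm has worst-case expected regret at least $C^{-1}(\sqrt T/\kappa)\,\mathfrak R(m,K,T)$.*

**Corollary 1 (Confidence bounds are necessary).** *Fix a class and $\alpha\in(0,1]$, and let $\widetilde{\mathcal O}$ hide class-dependent constants and powers of $\log(2T)$. The following are equivalent.*

*(a) $\mathfrak R(m,K,T)=\widetilde{\mathcal O}(m^\alpha(KT)^{1-\alpha})$ for all $K\le m\le KT$.*

*(b) For all $n\le T$, some confidence rule has failure probability at most $1/T$ and expected excess $\widetilde{\mathcal O}(n^{1-\alpha})$ on every adaptive stream of length $n$.*

**Discussion.** The factor in Theorem 3 is $\mathcal O(1/c)$ for $T\le\kappa^{2-c}$ and $\mathcal O(\log 2T)$ for $T\le\kappa^2$. Any polynomial advantage over optimism therefore needs a horizon beyond $(m/K)^2$. The learnability assumptions of Anonymous (2026) are ways of supplying a rule as in (b). Corollary 1 shows that, in this cumulative one-sided form, they cannot be weakened. The proofs are in Appendix E.

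## 5 LEARNING A SHARED REWARD PARAMETER

We return to the reward model of Anonymous (2026). The law of $z$ given $x$ is arm-specific, lies in an arbitrary common class, and has mean $\phi_i(x)\in\mathbb R^{d_z}$. With $u=[x,z]\in\mathbb R^{d_u}$, the reward is $r=u^\top w^\star+\eta$. The unknown $w^\star$ lies in $\mathcal W=\{[\theta,\beta]:\|\theta\|_2,\|\beta\|_2\le1\}$.

We assume $\|x\|_2,\|\phi_i(x)\|_2\le1$ and $\|u\|_2^2\le\lambda$, where $1\le\lambda=\mathcal O(d_u)$. As in that paper, the post-serving contexts of a round are conditionally independent. Given them, the reward noises are independent, centered, and 1-sub-Gaussian.

Let $\mathfrak R^{\rm sh}$ be the minimax regret. Let $V_\beta$ be the value of the forecasting game with $r=\beta^\top z$, and set $\overline V=\sup_{\|\beta\|_2\le1}V_\beta(n,T)$.

**Theorem 4 (Shared reward parameter).** *For every class,*

$$2^{-13}\,m\overline V\le\mathfrak R^{\rm sh}\le\mathcal O\big(\sqrt{d_z}\,m\overline V\big)+\widetilde{\mathcal O}\big(d_u\sqrt{KT}+d_uK\big).$$

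*The factor $\sqrt{d_z}$ cannot be replaced by $o(\sqrt{d_z})$.*

**Discussion.** The additive term is the reward-learning term of Anonymous (2026), and we obtain it from their potential lemma. For bounded $d_z$, the context-learning term is now determined up to constants for every class. The proof uses the fact that forecasters are passive, so forecasters for many directions $\beta$ can share one sample stream. It is in Appendix F.

## 6 CONCLUSION

With arm-specific models, combinatorial bandit regret is a sum of one-arm supervised losses, and confidence bounds attain it on large catalogues. Three limits remain. The lower bound uses adaptive contexts and prices, so oblivious or i.i.d. environments may be easier. The reductions are efficient given the forecasters, but an optimal forecaster may be hard to compute. Finally, Theorem 4 does not identify which individual classes pay the factor $\sqrt{d_z}$.

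## A DETAILED RELATED WORK

**General model classes.** The decision-estimation coefficient and its refinements give upper and lower bounds for each class (Foster et al., 2021; Chen et al., 2024). They cover far more problems than we do, but the two bounds are separated by an estimation term such as the log-cardinality of the class. For a product class, the log-cardinality grows linearly with $m$. Qin & Zhang (2026) use bonuses inversely proportional to selection probabilities, which correspond to bids linear in the stake.

**Supervised characterizations.** The closest precedent for Theorems 1 and 2 is Helmbold et al. (2000), refined by Raman et al. (2024). They relate apple tasting, a noise-free binary problem with one uncertain arm, to the supervised trade-off between false positives and false negatives. Our game plays that role for noisy feedback and many competing arms. Decoupling arms through prices goes back to Whittle (1988). Our lower bound also borrows the threshold argument of Samuel-Cahn (1984) and greedy contention resolution (Chekuri et al., 2014). Jin (2026) shows that adaptive contexts change the minimax rate even for linear bandits.

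**Optimism.** Abernethy et al. (2013) reduce large-scale bandits to "knows what it knows" regression and show that weaker supervised assumptions do not suffice in general. Theorem 3 gives a quantitative converse for every arm-specific class. Its negative part adapts a standard example of over-exploration (Foster & Rakhlin, 2023).

## B TECHNICAL CONDITIONS

Contexts and feedback take values in countable sets, and stakes are rational. This removes measurability questions. "Feedback has law $M(x)$" always refers to its conditional law given everything that precedes it.

A forecaster is a deterministic map from histories $(x_1,\tau_1,y_1,\dots,x_j,\tau_j)$ to the interval $[\inf_M\mu_M(x_j),\sup_M\mu_M(x_j)]$. Nothing is lost by this restriction, since clipping reduces the loss and the loss is convex. Forecasters form a compact convex set in the product topology. Against a fixed nature, the expected loss is convex, and it is continuous by bounded convergence. Optimal forecasters therefore exist.

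We use three elementary facts.

**(P1)** $V$ is nondecreasing in both arguments. For integers $a\ge1$, we have $V(an,T)\le aV(n,T)$ and $V(n,aT)\le aV(n,T)$. For the first bound, restart every $n$ samples. For the second, divide the stakes by $a$ and use $\ell_\tau\le a\ell_{\tau/a}$.

**(P2)** $|\mu_M(x)-\mu_{M'}(x)|\le2V(1,0)$ for all $M,M',x$, because the first forecast at $x$ is the same under both models.

**(P3)** Suppose a fresh optimal forecaster for $(n,T)$ runs inside a larger process and receives at most $n$ samples of total stake at most $T$. Given the history up to its first context and stake, its expected loss is at most $V(n,T)$. Indeed, the rest of the process acts as a randomized nature. A shorter stream can be padded with zero stakes, since losses are nonnegative.

To obtain (5), note that (P1) gives $\sum_iV(n_i,T)\le\sum_i\lceil n_i/n\rceil V(n,T)\le2mV(n,T)$. In the other direction, round-robin play gives each arm at least $\lfloor KT/m\rfloor\ge n/2$ pulls.

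## C PROOFS OF LEMMA 1 AND THEOREM 1

### C.1 Stake Balancing

Fix an arm $i$ and a level $a\in\{1,2,4,\dots,H\}$. The walk starts above $a$, so the number of moves $2a\to a$ minus the number of moves $a\to2a$ is 0 or 1. For the uniformly drawn pair $(s,S_t)$, the expectations of these two counts are $2T\,\mathbb P(s_i=2a,i\in S_t)$ and $2T\,\mathbb P(s_i=a,i\notin S_t)/a$. Thus

$$0\le a\,\mathbb P(s_i=2a,\,i\in S_t)-\mathbb P(s_i=a,\,i\notin S_t)\le\frac a{2T}.\tag{7}$$

By (1), the regret of the round is at most

$$\sum_{i\in S_t}|b_i(s_i)-\mu_i|+\sum_{i\notin S_t}(\mu_i-b_i(s_i))_+.$$

Level $2H$ contributes nothing to the second sum. Multiplying the left inequality of (7) by $(\mu_i-b_i(a))_+$ and summing over $a$ gives

$$\mathbb E\big[\mathbf 1\{i\notin S_t\}(\mu_i-b_i(s_i))_+\big]\le\mathbb E\Big[\mathbf 1\{i\in S_t\}\,\frac{s_i}2\,\big(\mu_i-b_i(s_i/2)\big)_+\Big].$$

The expected regret is therefore at most $\mathbb E\sum_{i\in S_t}[\ell_{s_i}(b_i(s_i),\mu_i)+\ell_{s_i/2}(b_i(s_i/2),\mu_i)]$, which is the right side of (3).

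The right inequality of (7) and $\sum_aa<2T$ give

$$\mathbb E[\mathbf 1\{i\in S_t\}s_i]\le\mathbb P(i\in S_t)+2\,\mathbb P(i\notin S_t)+2\le4.$$

Since $\tau_{t,i}$ has conditional mean $\frac34s_i$, (4) follows. ∎

### C.2 Summing the Forecasting Losses

We claim that every arm satisfies

$$\mathbb E\sum_{t:\,i\in S_t}\ell_{\tau_{t,i}}\big(b_i(\tau_{t,i}),\mu_{t,i}\big)\le48\,\mathbb E V_i(N_i,T).\tag{8}$$

Write $v_1=V_i(1,T)$. The case $v_1=0$ is trivial. By (4), after any round the arm's remaining stakes have conditional expectation at most $3T$.

**Pulls with stake at most $H$.** A copy in phase $l$ receives at most $j_l$ samples, of total stake below $2T$. By (P3) and (P1), given that it receives a sample, its expected loss is at most $V_i(j_l,2T)\le2^{l+2}v_1$.

Let $E_l$ be the event that the arm has a pull in phase $l$. Every copy used in that phase, except the last, absorbs stake at least $T$. The first pull passes on at most $T$, and later pulls pass on at most $3T$ in expectation. Given $E_l$, the expected number of copies used is thus at most 5. The total expected loss is at most

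$$5\,\mathbb E\sum_l\mathbf 1_{E_l}2^{l+2}v_1\le40\,\mathbb E V_i(N_i,T),$$

because the last phase $l$ reached satisfies $2^lv_1\le V_i(N_i,T)$.

**Pulls with stake $2H$.** Each costs at most $2v_1$ by (P2). Since $2H>T$, the expected number of these after the arm's first pull is at most 3. Their total expected cost is at most $8v_1\mathbb P(N_i\ge1)\le8\,\mathbb EV_i(N_i,T)$.

This proves (8). Summing (3) over rounds proves the first inequality of Theorem 1. The second holds on every sample path by (2). ∎

## D PROOF OF THEOREM 2

### D.1 A Hard Prior for One Arm

Consider a game with parameters $(n',T')$ and value $v>0$. A *prior* is a finite mixture of nature's strategies, each of which includes a model. Under a prior, write $\mu_j=\mu_M(x_j)$ and

$$\mathcal G_j=\sigma(x_1,\tau_1,y_1,\dots,x_j,\tau_j),\qquad\rho_j=\min_b\mathbb E[\ell_{\tau_j}(b,\mu_j)\mid\mathcal G_j],\qquad Y=\sum_{j\le n'}\rho_j.$$

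**Lemma 3.** *For every $\varepsilon>0$, some prior has $\mathbb P(Y\ge v/2)\ge1/8-\varepsilon$.*

*Proof.* The least expected loss against a prior is $\mathbb EY$. The minimax theorem of Fan (1953) exchanges the minimum and the supremum for a function that is convex and continuous on a compact convex set and affine in its other argument. By Appendix B, it gives $\sup_{\rm priors}\mathbb EY=v$.

A fresh optimal forecaster started at step $j$ shows that $\mathbb E[\sum_{j'\ge j}\rho_{j'}\mid\mathcal G_j]\le v$. Hence

$$\mathbb EY^2\le2\,\mathbb E\sum_j\rho_j\sum_{j'\ge j}\rho_{j'}\le2v\,\mathbb EY\le2v^2.$$

When $\mathbb EY\ge v/2$, Cauchy–Schwarz gives $\mathbb P(Y\ge v/2)\ge(\mathbb EY-v/2)^2/(2v^2)$. Let $\mathbb EY$ approach $v$. ∎

### D.2 Prices

Let $S_1^\circ,\dots,S_T^\circ$ attain (2), with counts $n_i$. Put

$$v_i=V_i(\lceil n_i/4\rceil,T/4)\ge V_i(n_i,T)/16,$$

where the inequality is (P1). Set $\gamma_i=v_i/(4n_i)$, with $\gamma_i=0$ if $v_i=0$. Number the arms so that $\gamma_1\ge\dots\ge\gamma_m$.

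Independently for each arm with $v_i>0$, draw a model and a trajectory of $\lceil n_i/4\rceil$ steps from the prior of Lemma 3. Fix one such arm and drop its index. Give step $j$ the duration $L_j=1+\lfloor\tau_j\rfloor$, so that

$$\sum_jL_j\le\lceil T/4\rceil+\lfloor T/4\rfloor\le\lceil T/2\rceil.\tag{9}$$

Define the price $p_j=\mathbb E[\mu_j\mid\mathcal G_j]+h_j$, where the markup $h_j\ge0$ solves

$$h_j=L_j\,\mathbb E[(\mu_j-p_j-\gamma)_+\mid\mathcal G_j].\tag{10}$$

There is a unique solution, because the right side is nonnegative, continuous, and nonincreasing in $h_j$.

We have $\ell_\tau(b,\mu)=b-\mu+(2+\tau)(\mu-b)_+$ and $2+\tau_j\le3L_j$. The forecast $b=p_j+\gamma$ therefore shows that $\rho_j\le\gamma+4h_j$. Summing over steps,

$$\sum_jh_j\ge\tfrac14\big(Y-\tfrac v4\big).\tag{11}$$

### D.3 The Adversary

Each arm moves through the steps of its trajectory and is *active* until they are exhausted. While at step $j$, it is offered with context $x_j$ and price $p_j$, and serving it returns $y_j$. All other arms, including those with $v_i=0$, are offered at a fixed context and price $B$. Their net mean reward is nonpositive.

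For an active arm $i$ in a given round, let $\mu_i,p_i,h_i,L_i$ refer to its current step. Build a feasible set $G$ by scanning the arms in order. Put $i$ in the *blocked* set $\mathcal B$ if adding it to the current $G$ would be infeasible. Otherwise, add $i$ to $G$ if it is active and $\mu_i-p_i>\gamma_i$.

Call an active arm *crowded* in this round if $\mathbb P(i\in\mathcal B)\ge1/2$ under the product of the arms' current posteriors. A step ends when the arm is served or when it has spent $L_i$ uncrowded rounds at that step. In the second case the adversary draws $y_j$ privately. Given the models, this is a valid adaptive adversary with independent feedback.

Let $\mathcal H_t$ contain the learner's random seed, each trajectory up to its current context and stake, and all past feedback of inactive arms. The action $S_t$ is $\mathcal H_t$-measurable. The seed and the revealed values determine how far each trajectory has been revealed. For a fixed seed, each atom of $\mathcal H_t$ is therefore a product of one-arm events. Given $\mathcal H_t$, the arms are thus independent, and each active arm has the posterior used in (10).

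### D.4 Charging the Regret

For every $i$, the set $G\cap[i]$ is a maximal feasible subset of $(G\cup\mathcal B)\cap[i]$. Hence $|I\cap\mathcal B\cap[i]|\le k\,|G\cap[i]|$ for all $I\in\mathcal S$. Since the $\gamma_i$ are nonnegative and nonincreasing, summation by parts gives $\sum_{i\in I\cap\mathcal B}\gamma_i\le k\sum_{i\in G}\gamma_i$.

Averaging over $I=S_1^\circ,\dots,S_T^\circ$ yields $\sum_{i\in G}\gamma_i\ge\sum_{i\in\mathcal B}v_i/(4kT)$. The optimal reward of the round is therefore at least

$$\sum_{i\in G}(\mu_i-p_i)\ge\sum_{i\text{ active}}\Big[\mathbf 1\{i\notin\mathcal B\}(\mu_i-p_i-\gamma_i)_++\mathbf 1\{i\in\mathcal B\}\frac{v_i}{4kT}\Big].$$

The event $\{i\in\mathcal B\}$ depends only on earlier arms, so it is independent of $\mu_i$ given $\mathcal H_t$. Serving an active arm earns $-h_i$ in conditional expectation. By (10), the conditional regret of the round is at least the sum, over active arms, of the charges

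$$h_i\mathbf 1\{i\in S_t\}+\frac{h_i}{2L_i}\mathbf 1\{i\text{ uncrowded}\}+\frac{v_i}{8kT}\mathbf 1\{i\text{ crowded}\}.$$

Fix an arm with $v_i>0$. If it is crowded in more than $T/2$ rounds, its total charge is at least $v_i/(16k)$. Otherwise, (9) shows that it completes all its steps. A step that ends by a pull is charged at least its markup, and any other step is charged at least half its markup. By (11), the total is then at least $(Y_i-v_i/4)/8$.

In both cases the total charge is at least $\frac{v_i}{32k}\mathbf 1\{Y_i\ge v_i/2\}$. Applying Lemma 3 and letting $\varepsilon\to0$ gives

$$\mathfrak R_T\ge\sum_i\frac{v_i}{256k}\ge\frac{\mathcal V_T}{2^{12}k}.\qquad∎$$

## E PROOFS FOR SECTION 4

### E.1 Proof of Lemma 2

If $v=0$, the means are known by (P2) and there is nothing to prove. Otherwise fix $M$ and let $\gamma=32v/n_0$. A *run* is the life of a list between two emptyings.

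**Failure.** Call a list $D$ with $|D|<n_0$ *bad* if $A(D,x)+\gamma<\mu_M(x)$ for some $x$. Let $g(D)$ be the largest probability with which nature can reach a bad list from $D$. Explicitly:

- $g(D)=1$ if $D$ is bad;
- $g(D)=0$ if $D$ is not bad and $|D|=n_0-1$;
- $g(D)=\sup_x\mathbb E_{y\sim M(x)}\,g(D,(x,y))$ otherwise.

On reaching a bad list, nature can present the witness $x$ and inflict a loss of at least $\gamma T/n_0$. Hence $g(\emptyset)\le\delta_0:=n_0^2/(32T)$.

Draw all list assignments in advance and condition on them. Fix a sample index $j$ and any $(J+1)/2$ of the runs in progress at that index. Up to index $j$, the product of $g$ over these runs is a supermartingale, since each sample changes at most one factor. They are therefore all bad at index $j$ with probability at most $\delta_0^{J/2}$.

Failure at index $j$ requires $(J+1)/2$ bad lists. A union bound over indices and subsets gives failure probability at most $T2^J\delta_0^{J/2}\le1/(2T)$.

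**Excess.** Now do not condition on future assignments. At least half of the forecasts are as large as their median, so

$$(U(x)-\mu_M(x))_+\le\gamma+\frac2J\sum_{a=1}^J\big(A(D_a,x)-\mu_M(x)\big)_+.$$

The last term is twice the conditional expected overestimate of the list that receives the sample. At most $J+N/n_0$ runs receive a sample, and each has expected loss at most $v$ by (P3). The expected excess is thus at most $\gamma\,\mathbb EN+2v(J+\mathbb EN/n_0)$. ∎

### E.2 Proof of Theorem 3

**Upper bound.** Apply (1). An arm is underestimated only if its rule fails, and then by at most $2v$ per round, by (P2). Lemma 2 and $\sum_iN_i\le KT$ give

$$\mathbb ER_T\le mv+34v\,KT/n_0+2Jmv.$$

The choice of $n_0$ gives $KT/n_0\le m\max\{1,\sqrt T/\kappa\}$. Since $n\le2T/\kappa$, it also gives $8T/n_0^2\ge2\max\{1,\kappa^2/T\}$, so

$$J=\mathcal O\big(1+\log(2T)/\log(2+\kappa^2/T)\big).$$

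Finally, $mv\le mV(n,T)\le2^{13}\,\mathfrak R(m,K,T)$ by (5).

**Lower bound.** Let $\mathcal X=\mathbb N$ and $r=z=\phi(x)$, where $\phi$ is either zero or the indicator of one point. Consider the forecaster that predicts 1 when $\tau\ge\sqrt T$ or when it has already seen a 1 at $x$, and predicts 0 otherwise. It overestimates at most $\sqrt T$ times. It underestimates at most once, at cost at most $1+\sqrt T$. Thus $V(n,T)\le3\sqrt T$, and $\mathfrak R(m,K,T)=\mathcal O(m\sqrt T)$.

Now take $x_{t,i}=t$, set all prices to $1/2$, and let all mappings be zero. Before the feedback of round $t$, this instance is indistinguishable from the one in which $\phi_i$ is the indicator of $t$. An optimistic algorithm therefore has $\mathbb P(U_{t,i}\ge1)\ge1/2$.

Let $Z_t$ count the arms with $U_{t,i}\ge1$. The oracle serves at least $\min\{K,Z_t\}\ge KZ_t/m$ arms, each at cost $1/2$. Hence $\mathbb ER_T\ge KT/4$, which is $\Omega(\sqrt T/\kappa)$ times the minimax regret. ∎

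### E.3 Proof of Corollary 1

Assume (a) and fix $n\le T$. Applying (5) with $T$ arms, $K=1$, and horizon $nT$ gives $V(n,nT)=\widetilde{\mathcal O}(n^{1-\alpha})$. Lemma 2, with $n_0=n$ and horizon $nT$, has $J=\mathcal O(\log 2T)$ and gives (b).

Assume (b), and forecast $\max\{U_j(x_j),-B\}$. Failure adds at most $2B(n+T)/T\le4B$ to the expected loss. Averaging over the rule's internal randomness cannot increase the loss, by convexity. Hence $V(n,T)=\widetilde{\mathcal O}(n^{1-\alpha})$, and (5) gives (a). ∎

## F PROOF OF THEOREM 4

The lower bound follows from (5) by revealing $w^\star=[0,\beta]$ and taking $\eta=0$.

### F.1 Reward-Parameter Term

Let $A_t=\lambda I+\sum_{s\le t}\sum_{i\in S_s}u_{s,i}u_{s,i}^\top$, let $\widehat w_t$ be the ridge estimate, and put $q_{t,i}=\|[x_{t,i},\phi_i(x_{t,i})]\|_{A_{t-1}^{-1}}$. Under the conditions of Section 5, each of the following holds for any algorithm with probability at least $1-1/T$.

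- For all $t\le T$, $\|\widehat w_t-w^\star\|_{A_t}\le\zeta:=\sqrt{2\lambda}+\sqrt{d_u\log(1+KT)+2\log T}$ (Abbasi-Yadkori et al., 2011, Theorem 2).
- $\Gamma:=\sum_t\sum_{i\in S_t}\min\{1/K,q_{t,i}^2\}\le\frac2{1-e^{-1}}\big[\log\frac{\det A_T}{\det(\lambda I)}+\log T\big]=\widetilde{\mathcal O}(d_u)$ (Anonymous, 2026, Lemma 1).

Let $\mathcal C_t=\{w\in\mathcal W:\|w-\widehat w_{t-1}\|_{A_{t-1}}\le\zeta\}$, replaced by $\mathcal W$ if it is empty. Define

$$g_t(x,z)=\max_{w\in\mathcal C_t}w^\top[x,z],\qquad\widetilde\mu_{t,i}=g_t\big(x_{t,i},\phi_i(x_{t,i})\big)\in[-2,2].$$

On the two events above, $0\le\widetilde\mu_{t,i}-\mu_{t,i}\le\min\{4,2\zeta q_{t,i}\}$. Splitting at $q_{t,i}^2=1/K$ and using Cauchy–Schwarz bounds the sum of these gaps over served arms by $2\zeta\sqrt{KT\Gamma}+4K\Gamma$. The failure events contribute $\mathcal O(K)$ in expectation. Thus $\mathbb ER_T$ exceeds the expected regret measured at $\widetilde\mu_t$ by at most $\widetilde{\mathcal O}(d_u\sqrt{KT}+d_uK)$.

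### F.2 Post-Serving Context Term

Let $\sigma$ be uniform on $\{\pm d_z^{-1/2}\}^{d_z}$ and let $c=\sqrt{3d_z}$. For any vector $a$, we have $\mathbb E_\sigma(\sigma^\top a)^2=\|a\|_2^2/d_z$, and the fourth moment is at most three times the square of this. Hölder's inequality then gives $\|a\|_2\le c\,\mathbb E_\sigma|\sigma^\top a|$.

For each $\sigma$, every arm runs the restarted forecaster of Section 3.1 for the target $\sigma^\top\phi_i(x)$. All of these forecasters receive the same stream. At stake $\tau$, let $b_\sigma$ be their bids. The arm submits to Algorithm 1 the bid

$$b=g_t(x,\widehat z)+2c\,\mathbb E_\sigma b_\sigma,\qquad\widehat z\in\arg\min_z\mathbb E_\sigma|\sigma^\top z-b_\sigma|.$$

Put $\delta_\sigma=b_\sigma-\sigma^\top\phi_i(x)$. The choice of $\widehat z$ gives $\|\widehat z-\phi_i(x)\|_2\le2c\,\mathbb E_\sigma|\delta_\sigma|$. Since $\sigma$ has mean zero, $\mathbb E_\sigma b_\sigma=\mathbb E_\sigma\delta_\sigma$. As $g_t$ is 1-Lipschitz in $z$,

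$$|b-\widetilde\mu_{t,i}|\le4c\,\mathbb E_\sigma|\delta_\sigma|,\qquad\widetilde\mu_{t,i}-b\le4c\,\mathbb E_\sigma(-\delta_\sigma)_+.$$

Therefore $\ell_\tau(b,\widetilde\mu_{t,i})\le4c\,\mathbb E_\sigma\ell_\tau(b_\sigma,\sigma^\top\phi_i(x))$. At stake $2H$ all $\delta_\sigma$ are nonnegative, so $b\ge\widetilde\mu_{t,i}$.

Lemma 1 thus applies to $\widetilde\mu_t$. The proof of (8) uses the selection rule only through (4), so (8) holds for each $\sigma$. The expected regret measured at $\widetilde\mu_t$ is at most

$$384\,c\;\mathbb E\,\mathbb E_\sigma\sum_iV_\sigma(N_i,T)\le768\,c\,m\overline V.$$

### F.3 Sharpness

Take $d=d_z$ distinct scalar contexts $x^{(1)},\dots,x^{(d)}\in[0,1]$ and all noise-free mappings with $\phi(x^{(j)})\in\{0,e_j\}$. Forecast $(\beta_j)_+$ on the first visit to $x^{(j)}$ and the observed value afterwards. This loses at most $\|\beta\|_1$, so $\overline V\le\sqrt d$.

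Let $K=1$, $T=d^2m$, $\theta^\star=0$, and $\eta=0$. Show each context to all arms for $T/d$ rounds at price $1/2$. Start from the instance in which all mappings are zero, where the feedback does not depend on $\beta^\star$. If every arm–context pair is tried with probability at least $1/2$, the expected regret is at least $dm/4$.

Otherwise, some pair $(i,j)$ remains untried with probability above $1/2$. Set $\phi_i(x^{(j)})=e_j$ and $\beta^\star=e_j$. The feedback is unchanged until that pair is tried, so the expected regret is at least $T/(4d)=dm/4$.

In both cases $\mathfrak R^{\rm sh}\ge dm/4$, while $m\overline V\le\sqrt d\,m$. The additive term in Theorem 4 is $\widetilde{\mathcal O}(d^2\sqrt m)$, which is negligible as $m\to\infty$. The multiplier of $m\overline V$ must therefore be $\Omega(\sqrt d)$. ∎
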